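# Generative Flow Networks beyond Entropy-Regularized RL

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative flow network (GFlowNet) learns to sample objects in proportion to a reward by matching a forward policy to a backward policy. Training reduces to entropy-regularized reinforcement learning (RL) if the backward policy is fixed in advance, or if the generation graph is a tree. We prove that both restrictions are exponentially costly. We give a family of rewards that a small GFlowNet with a learned backward policy samples exactly. On this family, for every graph and every fixed backward policy, the best policies of subexponential size collapse onto one object of negligible target probability. The bound is unconditional and allows unlimited training. Under the Learning with Errors assumption, we also obtain a separation for rewards given as explicit circuits. We then show that some rewards require exponentially many trajectories per object, which rules out even learned trees. Finally, we characterize what an unrestricted backward policy achieves: GFlowNets are polynomially equivalent to reversible Markov chains that return quickly to a single state.

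## 1 INTRODUCTION

Generative flow networks (GFlowNets, Bengio et al., 2021) sample from an unnormalized distribution by building an object step by step along a directed acyclic graph (DAG). Many trajectories may lead to the same object. A backward policy divides the reward of the object among them, and a forward policy is trained to reproduce the resulting distribution over trajectories.

Two reductions connect this problem to entropy-regularized RL, also called soft RL. Bengio et al. (2021) gave one for trees. Tiapkin et al. (2024) gave one for an arbitrary DAG with a fixed backward policy, and named the learnable backward policy as the limitation of their approach. Experiments show that learning it can speed up training (Malkin et al., 2022; Gritsaev et al., 2025), and Gritsaev et al. (2026) single it out as the feature that distinguishes GFlowNets from RL.

This raises the question of whether the distinction is a fundamental one. Every backward policy has a matching forward policy, so without limits on computation the choice makes no difference. Particular choices are known to be bad for particular targets. But a better graph or a better noising process might still serve all tractable targets at once, and GFlowNets would then be just a way of posing RL problems.

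*We show that no such choice exists. GFlowNets are exponentially more powerful than either reduction to RL, however the graph is designed.*

Our contributions are the following:

- We give an unconditional exponential separation between learned backward policies and all fixed ones (Theorem 1).
- We give a separation for explicit rewards and polynomial-time training, under a standard cryptographic assumption (Theorem 2).
- We give an unconditional exponential separation between DAGs and all trees, including trees adapted to the reward (Theorem 3).
- We show that in all three cases the RL objective itself favors mode collapse (Corollary 1).
- We characterize efficient GFlowNets in terms of Markov chains (Theorem 4).

## 2 BACKGROUND

### 2.1 Generative Flow Networks

Let $\mathcal X=\{0,1\}^n$, let $R\ge 0$ be a reward on $\mathcal X$, and let $Z=\sum_xR(x)>0$. Consider a finite DAG with source $s_0$ and terminal set $\mathcal X$. A forward policy assigns to each non-terminal state a distribution over its children. A backward policy assigns to each non-initial state a distribution over its parents. Zero probabilities are allowed. For a complete trajectory $\tau=(s_0\to\dots\to x)$, write

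$$P_F(\tau)=\prod_tP_F(s_t|s_{t-1}),\qquad P_B(\tau|x)=\prod_tP_B(s_{t-1}|s_t),\qquad P_B(\tau)=\frac{R(x)}{Z}P_B(\tau|x).$$

The GFlowNet is *balanced* if $P_F(\tau)=P_B(\tau)$ for all $\tau$, and it then samples from $R/Z$. We measure approximate balance by the *overlap*

$$\mathrm{ov}=\sum_\tau\min\{P_F(\tau),P_B(\tau)\}=1-\mathrm{TV}(P_F,P_B).$$

### 2.2 Soft Reinforcement Learning

Tiapkin et al. (2024) give an edge $s\to s'$ the reward $\log P_B(s|s')$ and a terminal state the reward $\log R(x)$. By their Proposition 1, the entropy-regularized value of a forward policy is

$$V=\mathbb E_{P_F}\log\frac{R(x)P_B(\tau|x)}{P_F(\tau)}=\log Z-\mathrm{KL}(P_F\|P_B).$$

On a tree the edge rewards vanish. The Bretagnolle–Huber inequality gives $\mathrm{KL}\ge\log\frac1{2\,\mathrm{ov}}$, so a small overlap means a large suboptimality.

### 2.3 The Size of a GFlowNet

An *architecture of size $T$* consists of a DAG whose trajectories have at most $T$ steps, and two deterministic procedures. Each procedure receives weights $\theta\in\{0,1\}^T$ and a state $s$, and evaluates the reward at up to $T$ adaptively chosen objects. Whatever values it sees, it returns a complete distribution, $P_F(\cdot|s)$ or $P_B(\cdot|s)$ respectively.

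The architecture is chosen before the reward. The weights are chosen afterwards, with full knowledge of the reward. There is no limit on computing time, on the number of states, or on the number of actions. The model thus covers neural networks with $T$ bits of trained parameters under any training method, as well as policies that consult the reward while sampling.

The backward policy is *fixed* if it uses neither the weights nor the reward. Examples are the uniform policy, the maximum entropy policy (Mohammadpour et al., 2024), and every prescribed discrete noising process.

## 3 SEPARATION OF GFLOWNETS FROM SOFT RL

Throughout, $c=1/500$ and $n$ exceeds an absolute constant. We have not optimized the constants.

### 3.1 Prior Work

Gritsaev et al. (2025) treat backward learning as a sequence of soft RL problems, and prove convergence under stability and regret assumptions. Hu et al. (2026) give rates under coverage and conditioning assumptions. These analyses do not ask whether a fixed backward policy could do as well.

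Existing negative results concern specific generation processes. Lin et al. (2021) study left-to-right generation. Kim et al. (2025) and Yang et al. (2026) study random-order generation. Closest to our work, Montanari and Vu (2025) show that Gaussian denoising can be intractable for an easily sampled distribution, assuming a conjectured information–computation gap. They note that their example becomes easy after a change of representation. Theorems 1 and 2 apply to every representation chosen in advance. To our knowledge, they are the first results of this kind.

Theorem 3 is related to the oracle lower bounds of Wee (2004) for compressing samplable sources. The additional difficulty here is that the source must have an efficient GFlowNet, so its sampler can be run backwards.

### 3.2 Fixed Backward Policies

Let $n=2k$ and group the coordinates into $k$ pairs. Let $J$ contain one coordinate from each pair, and write $u=x_J$ and $y=x_{J^c}$. For a function $h:\{0,1\}^k\to\{0,1\}^k$, define

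$$R_{J,h}(x)=\nu(y\oplus h(u)),\qquad \nu(e)=\eta^{|e|}(1-\eta)^{k-|e|},\qquad \eta=2^{-14}.$$

A sample consists of a uniform input and a noisy output of $h$, stored in unknown positions. We draw $J$ and $h$ uniformly at random.

The *bit-sequence DAG* has states $\{0,1,\oslash\}^n$, and each action fills one empty position. It is the one-bit version of the non-autoregressive environment of Tiapkin et al. (2024).

**Theorem 1.**

**(a)** *There is an architecture of size $n$ on the bit-sequence DAG that is balanced on every $R_{J,h}$ for suitable weights. These weights can be learned from $n(n+1)$ reward evaluations, with probability at least $1-k2^{-n}$ over $h$.*

**(b)** *Take any architecture of size $T\le e^{cn}$, on any DAG, with a fixed backward policy. With probability at least $1-e^{-cn}$ over $(J,h)$, all weights give $\mathrm{ov}\le e^{-2cn}$.*

The proof is in Appendix B.1.

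**Intuition.** A policy has to commit to $u$ before it can look up $h(u)$. At the first lookup, the trajectory nearly determines $x_J$ and says almost nothing about the other half of $x$. With a fixed backward policy, what a trajectory says about $x$ does not depend on the reward, and this information only accumulates. One trajectory therefore cannot pass through such a moment for two very different sets $J$. The backward policy must split its mass among exponentially many possibilities.

**Remark 1.** The theorem gives a suboptimality of $\Omega(n)$. This order is the largest possible, because always returning the best object has suboptimality at most $n\log2$.

**Remark 2.** By a union bound, choosing the best of $e^{cn/2}$ prespecified graphs and backward policies does not help. There is no conflict with the reduction of Tiapkin et al. (2024). Their optimal policy exists, but approximating it takes exponential size.

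### 3.3 Explicit Rewards

The random function in Theorem 1 has no short description. We now give the learner a complete, short description of the reward.

A *coupling reward* on $\mathbb F_2^n$ is specified by an invertible matrix $A$, a split of $Ax$ into consecutive blocks $(u,y,v)$, and a Boolean circuit $f$. The block $v$ may be empty. The reward is

$$R(x)=\mathbb 1\{y=f(u)\}.$$

Its samples are produced by one additive coupling layer (Dinh et al., 2015) and one linear layer.

A *trainer* is a randomized algorithm that runs in time polynomial in the description of the reward. It outputs a circuit that, given a state, lists its children and their forward probabilities. Below, LWE denotes the hardness of Learning with Errors, with polynomial modulus, against polynomial-size circuits.

**Theorem 2.**

**(a)** *There is a DAG of depth $n^2+n$ and out-degree $n+1$, depending only on $n$, on which balanced policies for every coupling reward can be computed in polynomial time.*

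**(b)** *Assume LWE. For each $n$, fix any DAG with polynomial depth, out-degree and state length, and any backward policy on it. For every trainer, every $\varepsilon>0$ and all sufficiently large $n$, some coupling reward has expected overlap below $\varepsilon$.*

The proof is in Appendix B.2.

**Intuition.** Suppose one backward policy served all coupling rewards. Then policies trained on two different rewards could continue the same partial trajectory, and they would sometimes reach the same object. We turn the first policy into a circuit $g$. We build the second reward from a hash function $h$ for which solving $h(u)=g(u)$ is infeasible. A common endpoint solves this equation.

### 3.4 Trees

The GFlowNets in the last two theorems have deterministic backward policies, so they are learned trees. This leaves open whether multiple paths to an object are ever needed.

Say that a backward policy has *multiplicity* at most $M$ if each $P_B(\cdot|x)$ is supported on at most $M$ trajectories. Multiplicity one includes autoregressive models with a learned deterministic order or tokenization, and discrete normalizing flows.

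**Theorem 3.** *For $n=8k$ there is a random reward with the following properties.*

**(a)** *One architecture of size $3$ has $\mathrm{KL}(P_F\|P_B)\le2^{-n}$ on every realization.*

**(b)** *Take any architecture of size $T\le e^{cn}$. Its backward policy may use both the weights and the reward. With probability at least $1-2^{-n}$, all weights that give multiplicity at most $e^{cn}$ give $\mathrm{ov}\le e^{-2cn}$.*

The proof is in Appendix B.3.

**Intuition.** Each mode can be reached from exponentially many seeds, and a random seed of a given mode is easy to find. A tree must select a sparse set of seeds that can both be sampled from scratch and be recovered from the modes. When seeds are assigned at random, it cannot do both.

### 3.5 Mode Collapse

A policy can have a small overlap and still sample the right objects. The next result shows that the RL objective then ranks it below a collapsed policy, once a small amount of reward is added at the all-zero object.

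**Proposition 1.** *Let $R^\circ$ have total mass $Z^\circ$, and let $R=R^\circ+D\,\mathbb 1\{x=0\}$ with $D=\delta Z^\circ$. Suppose two policies have overlap at most $\varepsilon$ for $R^\circ$, where $0<\varepsilon\le\delta\le1$. Then their value for $R$ satisfies*

$$V\le\log R(0)+\tfrac32-P_F(x\neq0)\log(\delta/\varepsilon).$$

The *trivial policy* $P_F(\tau)=P_B(\tau|0)$ always returns $0$ and has value $\log R(0)$. For a fixed backward policy it needs no weights and no reward evaluations.

**Corollary 1.**

**(a)** *Add $D=e^{-cn}2^k$ to the reward of Theorem 1 or Theorem 3 at $x=0$. The target probability of $0$ is then at most $2e^{-cn}$. Under the hypotheses of part (b) of that theorem, and with the probability stated there, all weights that score at least as well as the trivial policy return $0$ with probability $1-O(1/n)$.*

**(b)** *In Theorem 2(b), fix a rational $\delta\in(0,1)$ and add $D=\delta Z^\circ$. For every trainer and all large $n$, there is such a reward on which, with probability at least $1-\delta$, the trained policy either scores below the trivial policy or has $P_F(x=0)\ge1-\delta$.*

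*In all cases, the GFlowNet from part (a) of the theorem keeps its guarantee after one edge is added.*

The proofs are in Appendix B.4. This collapse occurs at the global optimum of any admissible class that contains the trivial policy. Better exploration or optimization of $V$ cannot remove it.

### 3.6 General GFlowNets through Markov Chains

It remains to say what an unrestricted backward policy can do. Deleu and Bengio (2023) observed that a GFlowNet can be viewed as a recurrent Markov chain. We prove a quantitative equivalence with reversible chains.

A *chain architecture of size $T$* has a finite state space containing $\mathcal X$ and a distinguished state $o\notin\mathcal X$. Each row of its transition matrix is computed from $T$ bits of weights and at most $T$ reward evaluations. It *returns with probability $\gamma$* for $R$ if, for some weights:

- the chain is reversible with respect to a distribution $\pi$ with $\pi(\mathcal X)\ge1/T$ and $\pi(\cdot|\mathcal X)=R/Z$;
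- started from $R/Z$, it visits $o$ within $T$ steps with probability at least $\gamma$.

**Theorem 4.** *Let $\delta\in(0,1)$.*

**(a)** *Every chain architecture of size $T$ can be converted into a GFlowNet architecture of size $\mathrm{poly}(T/\delta)$. On each reward for which the chain returns with probability $\gamma$, the GFlowNet attains overlap at least $\gamma-\delta$.*

**(b)** *Every GFlowNet architecture of size $T$ can be converted into a chain architecture of size $\mathrm{poly}(T/\delta)$. On each reward with $|\log_2Z|\le2^T$ for which the GFlowNet attains overlap $\gamma$, the chain returns with probability $\gamma-\delta$.*

The proof is in Appendix B.5. Part (a) combines path reversal, as in annealed importance sampling (Neal, 2001), with the extended-space view of resampling (Andrieu et al., 2010). Part (b) adapts the tree walk of Sinclair and Jerrum (1989).

## 4 CONCLUSION

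We showed that the backward policy is a computational resource. Fixing it in advance can turn an easy sampling problem into an exponentially hard one, and so can making it deterministic. In both cases the soft RL objective prefers a collapsed sampler. Without these restrictions, GFlowNets have the power of reversible chains that return quickly to one state.

Our hard rewards are constructed for the purpose, and we do not claim that current benchmarks behave like them. Nor do we show that gradient descent finds a good backward policy. Once one is found and frozen, the reduction to RL applies again, so the search for it is the step that RL leaves out. Guarantees for that search, and a version of Theorem 3 for explicit rewards, are natural next questions.

## References

- Andrieu, C., Doucet, A., and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *JRSS B*.
- Bengio, E., Jain, M., Korablyov, M., Precup, D., and Bengio, Y. (2021). Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*.
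- De, A., Trevisan, L., and Tulsiani, M. (2010). Time space tradeoffs for attacks against one-way functions and PRGs. *CRYPTO*.
- Deleu, T. and Bengio, Y. (2023). Generative flow networks: a Markov chain perspective. arXiv:2307.01422.
- Dinh, L., Krueger, D., and Bengio, Y. (2015). NICE: Non-linear independent components estimation. *ICLR Workshop*.
- Gritsaev, T., Morozov, N., Samsonov, S., and Tiapkin, D. (2025). Optimizing backward policies in GFlowNets via trajectory likelihood maximization. *ICLR*.
- Gritsaev, T., Katasonov, E., Sadrtdinov, I., Whitammer, E. S., and Vetrov, D. (2026). On the generation order in GFlowNets. arXiv:2610.41648.
- Hu, R., Chen, Y., Li, Z., and Huang, L. (2026). Towards understanding the training of GFlowNets: a theoretical perspective. arXiv:2610.13711.
- Impagliazzo, R. and Kabanets, V. (2010). Constructive proofs of concentration bounds. *RANDOM*.
- Kim, J., Shah, K., Kontonis, V., Kakade, S., and Chen, S. (2025). Train for the worst, plan for the best: understanding token ordering in masked diffusions. *ICML*.
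- Lin, C.-C., Jaech, A., Li, X., Gormley, M., and Eisner, J. (2021). Limitations of autoregressive models and their alternatives. *NAACL*.
- Malkin, N., Jain, M., Bengio, E., Sun, C., and Bengio, Y. (2022). Trajectory balance: improved credit assignment in GFlowNets. *NeurIPS*.
- Mohammadpour, S., Bengio, E., Frejinger, E., and Bacon, P.-L. (2024). Maximum entropy GFlowNets with soft Q-learning. *AISTATS*.
- Montanari, A. and Vu, V. (2025). Computational bottlenecks for denoising diffusions. arXiv:2503.08028.
- Neal, R. (2001). Annealed importance sampling. *Statistics and Computing*.
- Peikert, C. and Shiehian, S. (2019). Noninteractive zero knowledge for NP from (plain) learning with errors. *CRYPTO*.
- Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*.
- Tiapkin, D., Morozov, N., Naumov, A., and Vetrov, D. (2024). Generative flow networks as entropy-regularized RL. *AISTATS*.
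- Wee, H. (2004). On pseudoentropy versus compressibility. *CCC*.
- Yang, C., Lyu, Y., and Hu, T. (2026). OrderGPT: generation order as a learnable modeling choice. arXiv:2610.25949.

## A NOTATION

In Appendices B.1 and B.2 the backward policy is fixed. We pad all trajectories to a common length by repeating the terminal state.

| Notation | Meaning |
|---|---|
| $Q(\tau)$ | $2^{-n}P_B(\tau\mid x)$, the trajectory law for a constant reward |
| $\sigma_t$ | the prefix $(s_0,\dots,s_t)$ |
| $q_\sigma$ | the law of $x$ under $Q$, given the prefix $\sigma$ |
| $q_\sigma(\phi(x))$ | the $q_\sigma$-probability that a function $\phi$ takes the value it has at $x$ |

Conditional laws on events of probability zero are taken to be uniform. Neither $Q$ nor $q_\sigma$ depends on the reward.

## B MISSING PROOFS

### B.1 Proof of Theorem 1

**Part (a).** The weights encode $J$. Order the coordinates so that $J$ comes first. The backward policy erases the last filled coordinate in this order. The forward policy fills the first empty one. It uses a uniform bit on $J$, and a bit of $h(u)$ flipped with probability $\eta$ on $J^c$. This takes $k+1$ evaluations, because $h_i(u)=1$ exactly when $R(u,e_i)>R(u,0)$. The two policies are balanced.

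To learn $J$, fix $n$ strings in $\{0,1\}^k$ at pairwise distance at least $3$. Turn each into a test object by writing its $i$th bit in both coordinates of pair $i$. Evaluate the reward at each test object and at its $n$ neighbors. Each value reveals $|y\oplus h(u)|$.

Flipping a coordinate outside $J$ always changes the parity of this number. Flipping a given coordinate in $J$ changes it with probability $1/2$, independently across tests, since the $2n$ inputs involved are distinct. So the tests identify $J$ except with probability $k2^{-n}$.

**Part (b).** Put $K=(4/3)^{k/8}$, so that $T\le K^{1/8}$. Since $Z=2^k$,

$$P_B(\tau)=2^k\nu(y\oplus h(u))\,Q(\tau),\qquad \mathbb E_hP_B(\tau)=Q(\tau).\tag{1}$$

A non-terminal state *reads* $u'$ if the forward procedure at that state evaluates an object with $J$-part $u'$. A terminal state reads its own $J$-part. A trajectory reads at most $2T^2$ inputs. For a prefix $\sigma$, define

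$$\Lambda(\sigma,u)=2^k\sum_yq_\sigma(y|u)\,\nu(y\oplus h(u)).$$

Call $(\sigma,u)$ *lucky* if $\Lambda(\sigma,u)>K$. If $h(u)$ is uniform, then $\Lambda$ has mean one, so the pair is lucky with probability at most $1/K$. Call a trajectory lucky if $(\sigma_t,x_J)$ is lucky at the first time $t$ at which $x_J$ is read.

*Step 1: forward trajectories are rarely lucky.* Fix $J$ and let $m=T+n$. We claim that, with probability at least $1-2^{-n}$ over $h$, every $\theta$ has a set $E$ of at most $2mT^2$ inputs such that

$$P_F(\tau\text{ is lucky},\ x_J\notin E)\le4T^2/K.\tag{2}$$

We use the repetition method of Impagliazzo and Kabanets (2010). Fix $\theta$ and draw $m$ forward trajectories independently given $h$. Let $\mathcal A$ be the event that each is lucky and has a final $J$-part that no earlier trajectory read.

Reveal each value of $h$ when it is first read. That value is uniform and independent of everything seen before, including the current prefix. Hence $\Pr(\mathcal A)\le(2T^2/K)^m$.

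If $h$ admits no set $E$, then (2) fails in particular for the set of inputs read by the earlier trajectories. So $\Pr(\mathcal A|h)\ge(4T^2/K)^m$. Such $h$ therefore have probability at most $2^{-m}$. A union bound over the $2^T$ weights proves the claim.

*Step 2: the other trajectories pass a test that does not involve $h$.* Let $G$ be the complement of the event in (2), and let

$$\mathcal T_J=\big\{\tau:\ \text{for some }t,\quad q_{\sigma_t}(x_J)\ge K^{-2}\ \text{ and }\ q_{\sigma_t}(x)\le K^22^{-k}\big\}.$$

We discard three sets of trajectories.

1. Those with $x_J\in E$. Their $P_B$-mass is $|E|2^{-k}$.
2. Those with $\nu(y\oplus h(u))<1/K$. Their mass is at most $K^{-1/2}\sum_e\nu(e)^{1/2}\le K^{-1/2}e^{k/128}\le K^{-1/4}$.
3. Those for which some $s_t$ reads $x_J$, the pair $(\sigma_t,x_J)$ is not lucky, and $q_{\sigma_t}(x_J)<K^{-2}$. For such a pair $(\sigma,u)$, equation (1) gives
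$$P_B(\sigma_t=\sigma,\ x_J=u)=Q(\sigma)\,q_\sigma(u)\,\Lambda(\sigma,u)\le Q(\sigma)/K.$$
Each state reads at most $T$ inputs, so the total mass is at most $T(T+1)/K$.

Take a remaining trajectory in $G$, and let $t$ be the first time $x_J$ is read. The trajectory is not lucky, so $q_{\sigma_t}(x_J)\ge K^{-2}$. Also $2^kq_{\sigma_t}(y|u)/K\le\Lambda(\sigma_t,u)\le K$, which gives $q_{\sigma_t}(x)\le K^22^{-k}$. Thus the trajectory lies in $\mathcal T_J$. On the event of Step 1, every $\theta$ therefore satisfies

$$\mathrm{ov}\le P_F(G^c)+P_B(G)\le2K^{-1/4}+P_B(\mathcal T_J).\tag{3}$$

*Step 3: few trajectories pass the test for two sets.* Suppose $J$ and $J'$ differ in $d$ pairs. Fix times $t\le t'$. We bound the $Q$-probability that $t$ witnesses $\mathcal T_J$ and $t'$ witnesses $\mathcal T_{J'}$.

Condition on $\sigma_{t'}$, so that $x$ has law $q_{\sigma_{t'}}$. Summing over the values of $x_J$ shows that $q_{\sigma_{t'}}(x_J)<q_{\sigma_t}(x_J)/K$ has probability at most $1/K$. Outside this event, the two tests imply

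$$q_{\sigma_{t'}}(x_J)\ge K^{-3},\qquad q_{\sigma_{t'}}(x_{J'})\ge K^{-2},\qquad q_{\sigma_{t'}}(x)\le K^22^{-k}.$$

There are $k-d$ coordinates outside $J\cup J'$. So at most $K^52^{k-d}$ objects satisfy the first two inequalities, and those satisfying all three have mass at most $K^72^{-d}$. The case $t>t'$ is symmetric.

For independent $J$ and $J'$ we have $\mathbb E\,2^{-d}=(3/4)^k=K^{-8}$. By Cauchy–Schwarz,

$$\big(\mathbb E_JQ(\mathcal T_J)\big)^2\le\mathbb E_{J,J'}Q(\mathcal T_J\cap\mathcal T_{J'})\le2(T+1)^2/K.$$

By (1), $\mathbb E_{J,h}P_B(\mathcal T_J)\le3TK^{-1/2}$. Markov's inequality gives $P_B(\mathcal T_J)\le K^{-1/4}$ except with probability $3K^{-1/8}$.

With (3), this yields $\mathrm{ov}\le3K^{-1/4}$ for all weights, except with probability $3K^{-1/8}+2^{-n}$. Since $K^{1/8}\ge e^{0.0022n}$, the theorem follows. ∎

### B.2 Proof of Theorem 2

**Part (a).** The states are pairs $(t,x)$ reachable from $(0,0)$. A step increases $t$ and flips at most one bit, and the states with $t=n^2+n$ are terminal.

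In the first $n$ steps the forward policy writes $(u,f(u),v)$, with $u$ and $v$ uniform. By Gaussian elimination, $A^{-1}$ is a product of at most $n^2$ operations $x_i\gets x_i+x_j$. The remaining steps apply them. The backward policy undoes these operations and then resets the written bits in reverse order. The policies are balanced.

**Part (b).** We use the following result.

> **Correlation intractability** (Peikert and Shiehian, 2019). Assume LWE. Fix a polynomial $S(n)$, an input length at most $n$, and an output length between $\Omega(n)$ and $n$. There is a distribution over polynomial-size circuits $h$ with these lengths that has the following property. For every sequence of circuits $g$ of size at most $S(n)$, every polynomial-size adversary given $h$ finds $u$ with $h(u)=g(u)$ only with probability $n^{-\omega(1)}$.

Suppose that, for infinitely many $n$, a trainer has expected overlap at least $\varepsilon\in(0,1]$ on every coupling reward. Let $H$ be the depth of the DAG.

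*Step 1: a sequence of rewards.* Let $K=\lceil4/\varepsilon\rceil$ and $b=\lfloor n/(K+1)^2\rfloor$. Put $\ell_j=(K+1-j)b$ for $1\le j\le K$, and $\ell_0=n-\sum_{j\ge1}\ell_j$. Then $\ell_0\ge n/2\ge\ell_1$.

Draw a uniform invertible matrix $A$, and split $Ax$ into blocks $y_0,\dots,y_K$ of these lengths. Set

$$u_j=(y_0,\dots,y_{j-1}),\qquad z_j(x)=y_j+h_j(u_j)+L_ju_j .$$

The $L_j$ are independent uniform matrices. The $h_j$ are independent hash functions, correlation intractable for size bounds $S_j$ specified in Step 3. Each $R_{j,z}=\mathbb 1\{z_j(x)=z\}$ is a coupling reward. Let $\xi$ collect $A$, all $L_j$ and $h_j$, and one seed of the trainer for each $j$.

For $x\ne x'$, the blocks $y_0$ agree with probability at most $2^{-\ell_0}$. If they differ, $L_j$ makes $z_j(x)+z_j(x')$ uniform. Hence

$$\Pr_\xi\big(z_j(x)=z_j(x')\big)\le2^{1-\ell_j}.\tag{4}$$

*Step 2: two rewards share trajectories.* Draw $\tau\sim Q$ independently of $\xi$. Given $\xi$ and $z_j(x)=z$, its law is $P_B$ for the reward $R_{j,z}$.

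Put $\kappa=\varepsilon^2/16$. Call $\tau$ *$j$-good* if the policy trained on $R_{j,z_j(x)}$ satisfies

$$P_F(\tau|\sigma_t)\ge\kappa P_B(\tau|\sigma_t)\quad\text{for all }t.$$

The ratio $M_t=P_F(\sigma_t)/P_B(\sigma_t)$ is a nonnegative supermartingale under $P_B$, with $M_0=1$. So $\max_tM_t>4/\varepsilon$ has probability at most $\varepsilon/4$. Since $\mathrm{ov}=\mathbb E_{P_B}\min(1,M_H)$, the event $M_H\ge\varepsilon/4$ has probability at least $\mathrm{ov}-\varepsilon/4$. Thus $\tau$ is $j$-good with probability at least $\varepsilon/2$.

These $K$ probabilities sum to at least $2$. By Bonferroni's inequality, there are $i<j$ such that $\tau$ is both $i$-good and $j$-good with probability at least $2/K^2$.

The quantity $q_{\sigma_t}(x)$ starts at $2^{-n}$, ends at $1$, and satisfies

$$q_{\sigma_{t+1}}(x)\le q_{\sigma_t}(x)/Q(s_{t+1}|\sigma_t).$$

Depth and out-degree are polynomial, so with probability $1-o(1)$ every step has $Q(s_{t+1}|\sigma_t)\ge2^{-b}$. In that case the event

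$$W=\{2^{-\ell_i}\le q_{\sigma_t}(x)\le2^{-\ell_j}\}$$

holds at the first $t$ with $q_{\sigma_t}(x)\ge2^{-\ell_i}$. We can therefore fix $t$ so that the event $\mathcal E=W\cap\{i\text{-good}\}\cap\{j\text{-good}\}$ has probability at least $1/(K^2H)$. Write $\sigma=\sigma_t$ and $a=\Pr(\mathcal E\mid\xi,\sigma,x)$.

*Step 3: an attack on $h_j$.* Draw $\xi$, a prefix $\sigma$ from $Q$, a uniform $z\in\mathbb F_2^{\ell_j}$, and random coins $\rho$, all independently. Define a circuit $g$ that acts on a value $u$ of $u_j$ as follows.

1. Compute the value $z'$ of $z_i$. It is determined by $u$ because $i<j$.
2. Train on $R_{i,z'}$. Run the resulting policy from the last state of $\sigma$, with coins $\rho$, to reach an object $x'$.
3. Output $y_j(x')+L_ju+z$.

The circuit does not depend on $h_j$. Its size is bounded by a polynomial determined by the trainer, the DAG and the sizes of $h_1,\dots,h_{j-1}$. We take $S_j$ to be this polynomial, choosing the hash families in the order $j=1,\dots,K$. Since $K$ is constant, all sizes remain polynomial.

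The adversary, given $h_j$, trains on $R_{j,z}$. It runs the policy from $\sigma$ with fresh coins to reach an object $x$, and outputs $u=u_j(x)$. If $z_j(x)=z$ and the run inside $g(u)$ also ends at $x$, then $h_j(u)=g(u)$.

Fix $\xi$, $\sigma$ and $x$. For $r\in\{i,j\}$, sum the definition of $r$-goodness over the trajectories in $\mathcal E$ that extend $\sigma$ and end at $x$. This shows that the policy trained on $R_{r,z_r(x)}$ goes from $\sigma$ to $x$ with probability at least $\kappa a\,q_\sigma(x)/q_\sigma(z_r(x))$.

The two runs are independent, and $z=z_j(x)$ has probability $2^{-\ell_j}$. Summing over $x$, the attack succeeds with probability at least

$$\kappa^2\,\mathbb E\Big[\frac{a^2}{XY}\Big],\qquad X=2^{\ell_j}q_\sigma(z_j(x)),\qquad Y=\frac{q_\sigma(z_i(x))}{q_\sigma(x)},$$

where the expectation is over $\xi$ and $(\sigma,x)\sim Q$.

The event $W$ does not depend on $\xi$, so (4) gives $\mathbb E[X\mathbb 1_W]\le3$ and $\mathbb E[Y\mathbb 1_W]\le3$. Also $a\le1$, and $a$ vanishes outside $W$. By Hölder's inequality,

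$$(K^2H)^{-3}\le\big(\mathbb E\,a^{2/3}\big)^3\le9\,\mathbb E\Big[\frac{a^2}{XY}\Big].$$

Fix the best values of all the randomness other than $h_j$. Then $g$ is a fixed circuit of size at most $S_j$, and a polynomial-size adversary succeeds with probability at least $\kappa^2/(9K^6H^3)$. Some index $j$ occurs for infinitely many $n$, which contradicts correlation intractability. ∎

### B.3 Proof of Theorem 3

**The reward.** Let $N=2^k$ and $\mathcal Y=\{0,1\}^{4k}\times\{0^{4k}\}\subset\mathcal X$. Draw distinct uniform *modes* $x_1,\dots,x_N\in\mathcal Y$. Independently, draw a uniform bijection $\psi:[N]\times[N^3]\to[N^4]$, whose values we call *seeds*. Define two tables by

$$\mathrm{down}(\psi(i,j))=(x_i,j),\qquad\mathrm{up}(x_i,j)=\psi(i,j),$$

with $\mathrm{up}(x,j)=\bot$ if $x\in\mathcal Y$ is not a mode.

Modes have reward $1$. Each table entry is assigned its own object outside $\mathcal Y$, whose reward is a number in $(0,4^{-n}]$ encoding the entry. All other rewards are zero. Then $N\le Z\le N+2^{-n}$. One table query simulates a reward evaluation, and conversely.

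**Part (a).** Use the layers $s_0\to r\to(x,j)\to x$, with all edges between the two middle layers. The forward policy draws a uniform seed $r$ and applies $\mathrm{down}$. The backward policy draws a uniform $j$ and applies $\mathrm{up}$, choosing an arbitrary parent if $x$ is not a mode. Every forward trajectory has $P_F(\tau)/P_B(\tau)=Z/N$, so $\mathrm{KL}\le2^{-n}$.

**Part (b).** Note that $T\le N^{1/5}$, and fix $\theta$. For each mode $i$, let *run $i$* be the following experiment, with its own coins:

1. Sample $\tau_i\sim P_B(\cdot|x_i)$.
2. Evaluate the forward procedure at the states of $\tau_i$, in order.
3. Query $\mathrm{up}(x_i,1)$.

A run makes at most $q=2T^2+1$ queries. Call $i$ *good* if $P_F(\tau_i)\ge N^{-2}$. We show that few modes are good.

To remove dependencies between modes we pass to a random subset, following De et al. (2010). A query *touches* $i$ if it has the form $\mathrm{up}(x_i,\cdot)$ or $\mathrm{down}(\psi(i,\cdot))$. Let $I\subset[N]$ have size $L=\lfloor\sqrt N\rfloor$. Call $i\in I$ *isolated* if run $i$ touches no other member of $I$. Let $Y_I$ count the good isolated members. We claim that, over the tables and the coins,

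$$\mathbb E\,2^{Y_I}\le e^3.\tag{5}$$

*Step 1: two short lists.* Condition on $x_i$ and $\psi(i,\cdot)$ for all $i\notin I$. This determines $U=\psi(I\times[N^3])$. The remaining modes and the remaining bijection onto $U$ are independent and uniform.

Consider a *blind* forward run. It samples a forward trajectory and then queries $\mathrm{up}(x,1)$ if the endpoint $x$ is in $\mathcal Y$. It receives $\bot$ for every $\mathrm{up}$ query that does not touch a mode outside $I$. It stops at its first query $\mathrm{down}(r)$ with $r\in U$. Its law depends only on the conditioned data.

Let $\Lambda$ be the set of seeds at which it stops with probability at least $N^{-2}$. Let $\Lambda'$ be the set of objects $x$ for which it makes a query $\mathrm{up}(x,\cdot)$ with probability at least $N^{-2}$. Then $|\Lambda|\le N^2$ and $|\Lambda'|\le qN^2$.

Suppose $i$ is good and isolated. With probability at least $P_F(\tau_i)\ge N^{-2}$, the blind run follows $\tau_i$ until the first query in items 2–3 that touches $i$. Hence either $x_i\in\Lambda'$, or run $i$ queries $\mathrm{down}(r)$ for some $r\in\Lambda$.

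*Step 2: the lists are rarely hit.* Truncate run $i$ just before it does either of the following:

- makes an $\mathrm{up}$ query touching another member of $I$;
- queries $\mathrm{down}(r)$ for a seed $r\in U$ that none of its own $\mathrm{up}$ queries has returned. In this case call the seed $r_i$.

By Step 1, every good isolated $i$ satisfies at least one of three conditions:

- (i) $x_i\in\Lambda'$;
- (ii) an $\mathrm{up}$ query of its truncated run returns a seed in $\Lambda$;
- (iii) $r_i$ is defined and is a seed of mode $i$.

We reveal the randomness in three stages. In each we use the following fact. If successive indicators have conditional probabilities at most $p_1,p_2,\dots$, then their sum $S$ satisfies $\mathbb E\,2^S\le\exp\sum_sp_s$.

First reveal the modes in $I$. Each satisfies (i) with conditional probability at most $qN^2/(N^4-N)$. These bounds sum to $o(1)$.

Next perform the truncated runs, revealing $\psi$ as needed. There are at most $qL$ new $\mathrm{up}$ queries. Each lands in $\Lambda$ with conditional probability at most $N^2/(LN^3-qL)$. These bounds also sum to $o(1)$.

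Finally consider the distinct values $r$ among the $r_i$, and let $m_r$ be the number of $i$ with $r_i=r$. If $r$ was already revealed, it is a seed of a mode whose own run received it, so it cannot give (iii). Otherwise it gives (iii) for at most one $i$, with conditional probability at most

$$\frac{m_rN^3}{LN^3-(q+1)L}\le\frac{2m_r}{L}.$$

These bounds sum to at most $2$. This proves (5).

*Step 3: all weights.* For given tables, let $\gamma$ be the expected fraction of good modes. A run touches at most $q$ modes. So for uniformly random $I$,

$$\mathbb E_{I,\text{coins}}Y_I\ge\gamma L(1-qL/N)\ge\gamma L/2.$$

Jensen's inequality and (5) give $\mathbb E\,2^{\gamma L/2}\le e^3$. By Markov's inequality and a union bound, with probability at least $1-2^{-n}$ every $\theta$ satisfies

$$\gamma\le2(T+n+5)/L\le3N^{-3/10}.$$

Now split the trajectories into three groups. Those that do not end at a mode have $P_B$-mass at most $2^{-n}$. Those that end at a mode and have $P_F(\tau)\ge N^{-2}$ have $P_B$-mass at most $\gamma$. Among the rest, at most $Ne^{cn}\le N^{6/5}$ have $P_B(\tau)>0$, and these have $P_F$-mass at most $N^{-4/5}$. Hence $\mathrm{ov}\le4N^{-3/10}\le e^{-2cn}$. ∎

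### B.4 Proofs of Proposition 1 and Corollary 1

Let $P_B^\circ$ be the backward trajectory law for $R^\circ$, and put $M(A)=\sum_{\tau\in A}R(x)P_B(\tau|x)$. Partition the trajectories into $A_0=\{x=0\}$, $A_1=\{x\ne0,\ P_B^\circ<P_F\}$, and the remainder $A_2$. The overlap bound and $R(0)\ge\delta Z^\circ$ give

$$M(A_0)=R(0),\qquad M(A_1)\le\frac\varepsilon\delta R(0),\qquad M(A_2)\le\frac{R(0)}\delta,\qquad P_F(A_2)\le\varepsilon .$$

By the log-sum inequality, $V\le\log3+\sum_iP_F(A_i)\log M(A_i)$. Therefore

$$V\le\log R(0)+\log3-P_F(x\ne0)\log(\delta/\varepsilon)+\varepsilon\log(1/\varepsilon).$$

Since $\log3+1/e<3/2$, the proposition follows.

For Corollary 1(a), the number $D$ is known in advance. An architecture run on $R$ is therefore an architecture of the same size run on $R^\circ$. Apply Theorem 1 or 3, and then the proposition with $\varepsilon=e^{-2cn}$ and $\delta\ge e^{-cn}/2$.

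For Corollary 1(b), a trainer for $R$ gives a trainer for $R^\circ$. Choose $\varepsilon=\delta e^{-3/(2\delta)}$. By Theorem 2, some reward has expected overlap below $\delta\varepsilon$. Its overlap is then at most $\varepsilon$ with probability at least $1-\delta$, and the proposition applies.

Finally, each GFlowNet from part (a) of the theorems has a constant weight $w=R^\circ(x)P_B(\tau|x)/P_F(\tau)$ on its forward trajectories. Add an edge $s_0\to0$ with forward probability $D/(w+D)$ and backward probability $D/R(0)$, rescaling the other probabilities at these two states. The weight becomes the constant $w+D$. The divergence becomes $\log\frac{Z^\circ+D}{w+D}\le\log\frac{Z^\circ}w$. ∎

### B.5 Proof of Theorem 4

**Part (a).** Let $F$ be the law of the path obtained by running the chain from $o$ for a uniform number of steps in $\{1,\dots,T\}$. Let $B(\cdot|x)$ be the law of the reversed path obtained by running it from $x$ until it hits $o$ or has made $T$ steps.

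Call a path *valid* if it starts at $o$, never returns there, has at most $T$ steps, and ends in $\mathcal X$. For a valid path $\omega$ ending at $x$, reversibility gives

$$\frac{R(x)}ZB(\omega|x)=\kappa F(\omega),\qquad\kappa=\frac{T\pi(o)}{\pi(\mathcal X)}\le T^2.$$

Summing over valid paths gives $\kappa F(\text{valid})\in[\gamma,1]$.

Let $N=\lceil T^2/\delta^2\rceil$, and consider two programs.

- The forward program draws $\omega_1,\dots,\omega_N$ from $F$, picks a uniform index $i$ among the valid paths, and outputs the endpoint of $\omega_i$. If no path is valid, it outputs $0$.
- The backward program, given $x$, picks a uniform $i\in[N]$, draws $\omega_i$ from $B(\cdot|x)$, and draws the other paths from $F$.

These programs define a GFlowNet. The first part of its DAG is the tree of possible partial transcripts of the forward program. The second part consists of an object $x$ together with a partial transcript of the backward program, with edges that delete the last entry.

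Join two complete transcripts if they describe the same $(\omega_1,\dots,\omega_N,i,x)$, with $\omega_i$ valid. Join the unmatched forward transcripts to the object $0$, and join $s_0$ to the unmatched backward transcripts. Each policy runs its own program on its own part and moves deterministically afterwards. The depth is $O(NT)$, and each step needs at most one row of the transition matrix.

On a matched trajectory with $m$ valid paths, $P_B/P_F=\kappa m/N=:W$. Under the forward program, $\mathbb EW\in[\gamma,1]$ and $\operatorname{Var}W\le\kappa/N\le\delta^2$. Hence

$$\mathrm{ov}\ge\mathbb E\min(1,W)\ge\mathbb EW-\sqrt{\operatorname{Var}W}\ge\gamma-\delta .$$

**Part (b).** Store a power of two $Z_0\in[Z,2Z]$ in the weights. The state space is the disjoint union of all trajectory prefixes and all trajectory suffixes. The state $o$ is the prefix $(s_0)$, and an object $x$ is identified with the suffix $(x)$.

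Give a prefix $\sigma$ the weight $w(\sigma)=Z_0P_F(\sigma)$. Give a suffix ending at $x$ the weight $R(x)$ times the product of its backward probabilities. The total weight is at most $3(T+1)Z$.

With probability $1/2$ the chain shortens its path by one step, staying put if the path is minimal. Otherwise it extends a prefix by $P_F$ or a suffix by $P_B$. For a complete path, extension is replaced by a Metropolis move to the other copy of the same trajectory. This chain is reversible for $w$, and each row needs $O(T^2)$ reward evaluations.

Let $m(\tau)=\min\{P_F(\tau),P_B(\tau)\}$. Each $\tau$ defines a route of at most $2T+1$ edges from $o$ to its endpoint $x_\tau$, through its prefixes and then its suffixes. Write $P$ for the transition matrix. By construction, the conductance $C(e)=w(y)P(y,y')$ of each edge $e=\{y,y'\}$ satisfies

$$C(e)\ge\frac Z2\sum_{\tau\text{ routed through }e}m(\tau).$$

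Kill the chain with probability $p$ before each step. Let $f(y)$ be the probability that the chain started at $y$ is killed before reaching $o$. Then $f(o)=0$, and $f-Pf=p(1-Pf)\le p$ elsewhere. So

$$\sum_{e=\{y,y'\}}C(e)\big(f(y)-f(y')\big)^2=\sum_yw(y)f(y)(f-Pf)(y)\le3p(T+1)Z.$$

Cauchy–Schwarz along each route gives

$$\sum_\tau m(\tau)f(x_\tau)^2\le6p(2T+1)(T+1)\le36pT^2.$$

Since $m\le P_B$ has total mass at least $\gamma$, it follows that $\mathbb E_{x\sim R/Z}f(x)\le1-\gamma+6T\sqrt p$.

The chain started from $R/Z$ therefore misses $o$ for $t$ steps with probability at most $1-\gamma+6T\sqrt p+(1-p)^t$. Taking $p=(\delta/12T)^2$ and $t=\lceil p^{-1}\log(2/\delta)\rceil$ completes the proof. ∎
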